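\documentclass[11pt]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-optimal node orderings for graphon estimation via 2D fused lasso denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The link probabilities of a network can be estimated by ordering the nodes along a short traveling salesman tour and applying the 2D fused lasso to the reordered adjacency matrix. We ask how such a tour compares with the ordering that is best for the fused lasso, and whether a nearly best ordering can be computed. Even an exact shortest tour through the noiseless rows can attain only the square root of the mean squared error of the best ordering. A randomized sequence of minimum-cost matchings, on the other hand, minimizes the fused lasso objective over all orderings within a factor $O(\log n)$, for every symmetric matrix. From one observed graph we then construct, in polynomial time, an ordering whose penalized error is within a polylogarithmic factor of that of the best ordering, up to an additive $n^{-1/2}$ per entry. This holds for every matrix of link probabilities.
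\end{abstract}

\section{Introduction}

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of a network, with
\begin{equation}\label{eq:model}
A_{ij}=A_{ji}\sim\text{Bernoulli}(\theta^*_{ij})\ \text{ independently for } i<j,\qquad A_{ii}=0,
\end{equation}
where $\theta^*\in[0,1]^{n\times n}$ is symmetric and otherwise arbitrary. The graphon model, in which $\theta^*_{ij}=f_0(\xi_i,\xi_j)$ for independent uniform variables $\xi_i$, is covered by conditioning on the $\xi_i$. We wish to estimate $\theta^*$.

Write $B_i$ for the $i$-th row of a matrix $B$. For an ordering $\pi$ of the nodes, let
\[
V_\pi(B)=\sum_{i=1}^{n-1}\|B_{\pi(i)}-B_{\pi(i+1)}\|_1,\qquad \TV_\pi(B)=V_\pi(B)+V_\pi(B^\top),
\]
and
\begin{equation}\label{eq:F}
F_\lambda(Y;\pi)=\min_{B}\Big\{\tfrac12\|Y-B\|^2+\lambda\TV_\pi(B)\Big\},\qquad F^*_\lambda(Y)=\min_\pi F_\lambda(Y;\pi).
\end{equation}
The 2D fused lasso along $\pi$, denoted by $\hat\theta_\pi$, is the minimizing $B$ for $Y=A$. \citet{padillachen} proposed to take for $\pi$ the nearest neighbor (NN) tour in a distance between the rows of $A$. The NN tour is within a factor $O(\log n)$ of the shortest tour \citep{rosenkrantz}, and this is the basis of their analysis.

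However, tour length is only a proxy for what matters. We will see in Lemma \ref{lem:oracle} that, for $\lambda$ at least of order $\log n$, the penalized error
\[
\cL_\lambda(\pi)=\|\hat\theta_\pi-\theta^*\|^2+\lambda\TV_\pi(\hat\theta_\pi)
\]
is equivalent to $F_\lambda(\theta^*;\pi)$ up to a small additive term, simultaneously for all $\pi$. So the ordering that the fused lasso needs is the minimizer of $F_\lambda(\theta^*;\cdot)$. This raises the question of the present paper. \emph{Is a short tour close to that ordering, and if not, can a nearly best ordering be found in polynomial time?}

\subsection{Summary of results}

\begin{enumerate}
\item For every symmetric $Y$ and every $\lambda>0$, a randomized polynomial-time algorithm finds an ordering $\hat\tau$ with $\E F_\lambda(Y;\hat\tau)=O(\log n)\,F_\lambda^*(Y)$ (Theorem \ref{thm:approx}). Thus the guarantee that NN gives for tour length is available for the fused lasso objective itself.

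\item From $A$ alone, one can find in polynomial time an ordering $\hat\tau$ with
\[
\cL_\lambda(\hat\tau)\le \mathrm{polylog}(n)\Big(\min_\pi\cL_\lambda(\pi)+n^{3/2}\Big)
\]
with high probability, whatever $\theta^*$ is (Theorem \ref{thm:stat}). Known low-degree lower bounds indicate that the term $n^{3/2}$ cannot be removed.

\item Tours do not have this property. If the best ordering has penalized error $\epsilon$ per entry, a shortest tour guarantees about $\sqrt\epsilon$, and its mean squared error (MSE) can be that large (Theorem \ref{thm:tour}). In the problem (\ref{eq:F}), every rule that chooses the ordering without looking at $\lambda$ loses a factor of order $n^{1/4}$ on some matrix (Theorem \ref{thm:free}).
\end{enumerate}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, with inner product $\ip{\cdot}{\cdot}$, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. The maps
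\[
\soft_t(x)=\mathrm{sign}(x)(|x|-t)_+,\qquad \clip_t(x)=x-\soft_t(x),
\]
and the projection $\Pi$ onto $[0,1]$ are applied entrywise. The one-directional version of (\ref{eq:F}) is
\[
Q_\lambda(Y;\pi)=\min_B\Big\{\tfrac12\|Y-B\|^2+\lambda V_\pi(B)\Big\},\qquad Q^*_\lambda(Y)=\min_\pi Q_\lambda(Y;\pi).
\]
It makes sense for rectangular $Y$, and it does not increase when rows or columns are deleted.

The letters $C,c$ denote positive absolute constants that may change from line to line, $C_0$ is the constant of Lemma \ref{lem:oracle}, and $\tilde O$ hides powers of $\log n$. Throughout, $n\ge3$.

\subsection{Previous work}

Ordering followed by total variation smoothing was introduced for networks by \citet{chan}, who sort by degree. \citet{padillachen} use NN tours, in particular for the distance of \citet{zhang}, and obtain the rate $n^{-\alpha/2}$ on a class containing the piecewise $\alpha$-H\"older graphons, $\alpha\le1/2$. \citet{wei} replace the path by a nearest neighbor graph. They obtain $n^{-1/2}$ for bounded variation graphons on which the distance is comparable to the latent one. These guarantees concern particular classes, and none compares the ordering with the best one. The analysis for a given grid is due to \citet{hutter}.

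For H\"older graphons with $\alpha<1$ the minimax rate is $n^{-2\alpha/(1+\alpha)}$ \citep{gao}, while singular value thresholding \citep{chatterjee} attains $n^{-2\alpha/(1+2\alpha)}$ \citep{xu}. \citet{luogao} give lower bounds for low-degree polynomial estimators. Work on seriation \citep{chepoi,issartel,janssen} fits or assumes a matrix whose entries decay away from the diagonal. Computing $Q^*_\lambda$ is a length-penalized principal curve problem \citep{kirov}, with length measured in $\ell_1$ and fit in $\ell_2$. We are not aware of an earlier approximation guarantee for $Q^*_\lambda$ or $F^*_\lambda$.

Several of our tools come from other areas. Repeated matching is a standard way to build cheap shallow trees \citep{marathe}, and \citet{meyerson} and \citet{goel} combine it with random representatives. In those problems the edge costs are given metrics, whereas here the fitted rows must also be chosen. \citet{chen} use repeated matching to learn Haar bases. That matchings ignore additive node weights is the observation that \citet{held} exploit for tours. Our pilot estimator is an energy decrement scheme in the spirit of \citet{frieze}, analyzed as in \citet{zinkevich}.

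\section{General approach}

The estimator has three stages: a pilot estimate of $\theta^*$, an ordering of the rows of the pilot, and the fused lasso on $A$. We begin with the ordering, which applies to any matrix.

\subsection{Matching construction}\label{sec:match}

Let $Y\in\R^{n\times n}$, $\lambda>0$ and $J=\lceil\log_2n\rceil$. Duplicate $2^J-n$ different rows, so that there are $2^J$ rows. Initially each row forms a list, of which it is the \emph{leader}. For $j=0,\ldots,J-1$:
\begin{enumerate}
\item Find a perfect matching of the leaders of minimum total cost, for the costs
\begin{equation}\label{eq:cost}
c_j(i,i')=\min_{s\in\R^n}\Big\{2^{j-1}\|Y_i-Y_{i'}-s\|^2+\lambda\|s\|_1\Big\}.
\end{equation}
\item Concatenate the lists of each matched pair. Toss a fair coin to decide which of the two leaders leads the new list.
\end{enumerate}
The final list, with the duplicates removed, is the \emph{matching ordering} of $Y$.

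The minimum in (\ref{eq:cost}) is attained at $s=\soft_{\lambda/2^j}(Y_i-Y_{i'})$, so $c_j$ is a Huber loss. Early rounds compare rows in squared Euclidean distance, and late rounds compare them in $\ell_1$ distance.

\subsection{Pilot estimator}\label{sec:pilot}

The costs (\ref{eq:cost}) for $\theta^*$ depend on the sizes of individual entries, which a pair of noisy rows does not reveal. Squared distances between rows can be estimated, however. The pilot uses them, after subtracting the large differences that it has already found, to decide which rows and columns to average.

Let $\Lambda=\lceil\log_2n\rceil+1$ and $a_0=\lceil\sqrt{\log n}\rceil$, and let $\kappa$ and $K$ be the absolute constants of Lemma \ref{lem:boost}.

\paragraph{Step 1: copies.}
Let $M$ be the smallest power of two for which $\binom M2$ is at least the number of copies consumed in Step 4. That number is $O(\Lambda^{11})$, so $M=O(\Lambda^{11/2})$. Put $N=\lfloor n/M\rfloor$ and set aside $n-NM$ nodes. (If $N<2$, which happens only for bounded $n$, the pilot is $0$.)

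On the other nodes run $\log_2M$ rounds of matching as in Section \ref{sec:match}, but with costs $\|A_i-A_{i'}\|^2$ and with either leader retained. This gives $N$ groups of $M$ nodes. Let $i(x,u)$ be the $u$-th node of group $x$, the first being its leader. Define
\[
\Theta_{xy}=\theta^*_{i(x,1),\,i(y,1)},\qquad Y^{uv}_{xy}=A_{i(x,u),\,i(y,v)}\quad(u<v).
\]
The $N\times N$ matrices $Y^{uv}$ involve disjoint sets of edges, and serve as approximate independent \emph{copies} of $\Theta$.

A \emph{view} $\Phi$ is either $\Theta$, or $(W\Theta)^\top$ for a doubly stochastic matrix $W$ computed earlier. In the second case, a copy of $\Phi$ is $(WY)^\top$ for a copy $Y$ of $\Theta$.

\paragraph{Step 2: two operations.}
Let $\cW_h$ be the set of doubly stochastic $N\times N$ matrices with entries at most $1/h$. For an array $p=(p_{ii'})$ of row vectors and $W\in\cW_h$, put
\[
\|p\|_W^2=\sum_{i,i'}W_{ii'}\|p_{ii'}\|^2,\qquad \bar p_i=\sum_{i'}W_{ii'}\,p_{ii'} .
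\]
Only the next two operations read the copies, and each call uses copies not used before.
\begin{itemize}
\item $\mathsf{Pair}(\Phi,h,s)$, for offsets $s_{ii'}\in[-1,1]^N$, takes two copies $Y,Y'$ of the view $\Phi$. It returns a $W\in\cW_h$ minimizing
\begin{equation}\label{eq:pair}
\sum_{i,i'}W_{ii'}\ip{Y_i-Y_{i'}-s_{ii'}}{Y'_i-Y'_{i'}-s_{ii'}}.
\end{equation}
\item $\mathsf{Average}(W,W')$ takes a copy $Y$ of $\Theta$ and returns $W'(WY)^\top$.
\end{itemize}

\paragraph{Step 3: boosting.}
The procedure $\mathsf{Boost}(\Phi,H,a,\varepsilon)$ improves an estimate $Z$ of a view $\Phi$. Here $H\le N$ is a power of two. The procedure relies on a subroutine that improves estimates of $W\Phi$.

Put $\mu=\varepsilon^2/(K\Lambda^2)$, $T=\lceil1/(\mu\varepsilon^2)\rceil$ and $X^0=\Pi(Z)$. Given $X=X^j$, do the following for each $h\in\{1,2,4,\ldots,H\}$, with $\delta=a/h$ and $t=2^\kappa\delta$.
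\begin{enumerate}
\item Set $s_{ii'}=\soft_t(X_i-X_{i'})$ and $W=\mathsf{Pair}(\Phi,h,s)$.
\item Pass $Z_h=X-\bar s$ to the subroutine as an estimate of $W\Phi$, and let $Z_h'$ be its output.
\item Set $\varphi_h=\clip_t(\soft_\delta(Z_h'-Z_h))+168\,\soft_{3t}(Z_h'-Z_h)$.
\end{enumerate}
Then put $X^{j+1}=\Pi(X+\mu\sum_h\varphi_h)$. The output is $T^{-1}\sum_{j<T}X^j$.

\paragraph{Step 4: assembly.}
We nest two boosters, one for rows and one for columns.
\begin{itemize}
\item The outer one is $\mathsf{Boost}(\Theta,H,2^\kappa a_0,1/2)$, where $H$ is the largest power of two not exceeding $N$.
\item Its subroutine for $W\in\cW_h$ is $\mathsf{Boost}((W\Theta)^\top,h,a_0,1/(4K\Lambda))$, with input and output transposed.
\item The subroutine of the latter for $W'\in\cW_{h'}$ ignores its input and returns $\mathsf{Average}(W,W')$.
\end{itemize}
Starting from $0$, apply the outer booster $\Lambda$ times, and call the result $\hat\Theta$. The two boosters have $T=O(\Lambda^2)$ and $T=O(\Lambda^6)$, and each uses at most $\Lambda$ values of $h$. So $O(\Lambda^{11})$ copies are consumed.

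Finally, give the pair $(i(x,u),i(y,v))$ the value $\hat\Theta_{xy}$, give the remaining pairs the value $0$, and symmetrize. This is the pilot $\tilde\theta$.

\subsection{The estimator}

Draw $\lceil\log_2n\rceil$ independent matching orderings of $\tilde\theta$, and let $\hat\tau$ be one with the smallest $F_\lambda(\tilde\theta;\cdot)$. We call $\hat\theta_{\hat\tau}$ the matching fused lasso (M-FL). The last stage uses all of $A$, with no data held out.

\paragraph{Computational cost.}
A matching ordering takes $O(n^3)$ arithmetic operations, since the number of leaders halves in each round. Minimizing (\ref{eq:pair}) is a capacitated transportation problem, which is solved polylogarithmically many times. Hence M-FL runs in polynomial time. The constants in the pilot are very large, and we do not propose that stage for practical use.

\section{Analysis of the M-FL estimator on arbitrary matrices}

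Our first result involves no statistical model.

\begin{theorem}\label{thm:approx}
For every symmetric $Y\in\R^{n\times n}$ and every $\lambda>0$, the matching ordering $\tau$ of $Y$ satisfies
\[
\E\,F_\lambda(Y;\tau)\le 80\,\lceil\log_2n\rceil\,F^*_\lambda(Y).
\]
\end{theorem}

For a binary $Y$, every $c_j$ is a multiple of the Hamming distance, so the same random ordering serves for all $\lambda$. Theorem \ref{thm:free} shows that this is impossible for general matrices.

The next theorem transfers the guarantee to the unobserved matrix $\theta^*$.

\begin{theorem}\label{thm:stat}
Under (\ref{eq:model}), for every $\theta^*$ and every $\lambda\ge C_0\log n$, with probability at least $1-4/n$,
\[
\|\hat\theta_{\hat\tau}-\theta^*\|^2\le\cL_\lambda(\hat\tau)\le C\log^{24}n\,\Big(F^*_\lambda(\theta^*)+n^{3/2}\Big)\le C\log^{24}n\,\Big(\min_\pi\cL_\lambda(\pi)+n^{3/2}\Big).
\]
\end{theorem}

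The comparison is with the penalized error of the best ordering. We do not claim to match its unpenalized error, which can be smaller.

There is evidence that the additive term is needed. Take a planted partition with $\lceil\sqrt n\rceil$ communities. Ordering by community gives $F_\lambda^*(\theta^*)\le4\lambda n$, so the best ordering has MSE $\tilde O(1/n)$. Yet Theorem 2 of \citet{luogao} shows that, for suitable link probabilities, all polynomial estimators of degree $D$ have MSE at least $cD^{-4}n^{-1/2}$.

Since Theorem \ref{thm:stat} assumes nothing, the rate on a given class follows by exhibiting one good ordering.

\begin{corollary}\label{cor:rates}
Let $\lambda=C_0\log n$. The MSE $n^{-2}\|\hat\theta_{\hat\tau}-\theta^*\|^2$ satisfies the following bounds.
\begin{enumerate}
\item[(a)] In the graphon model, suppose that some ordering $\pi$ has
\[
\sum_{i<n}\int_0^1|f_0(\xi_{\pi(i)},t)-f_0(\xi_{\pi(i+1)},t)|\,dt=\tilde O_{\mathbb P}(n^{1-\alpha}).
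\]
Then the MSE is $\tilde O_{\mathbb P}(n^{-\alpha}+n^{-1/2})$.
\item[(b)] Suppose that $f_0$ is $\alpha$-H\"older in each variable, uniformly in the other, on each of finitely many intervals partitioning $[0,1]$, with $\alpha\le 1$. Then the MSE is $\tilde O_{\mathbb P}(n^{-2\alpha/(1+\alpha)}+n^{-1/2})$.
\item[(c)] Suppose that $\theta^*_{ij}=g(\|x_i-x_j\|)$, where $x_1,\ldots,x_n\in\R^d$ are arbitrary, $d\ge2$ is fixed, and $g$ is any monotone function with values in $[0,1]$. Then the MSE is $\tilde O_{\mathbb P}(n^{-1/d})$.
\end{enumerate}
\end{corollary}

The hypothesis in (a) is Assumption 2 of \citet{padillachen}, stated for all $n$ nodes. For $\alpha\le1/2$ the rate is the square of theirs, and their Assumption 1 is not needed. The rate in (b) is faster than the bound of \citet{xu} for all $\alpha<1/2$, and has the minimax exponent for $\alpha\le1/3$. In (c), neither continuity of $g$ nor regularity of the positions is required.

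\section{Analysis of orderings based on tours}

We now grant the traveling salesman approach the noiseless rows and an exact solver. A closed tour is turned into an ordering by cutting it anywhere. NN may start anywhere and break ties in any way.

\begin{theorem}\label{thm:tour}
(a) Let $1\le p\le2$ and $\lambda\ge1$, and let $\tau$ be a shortest tour through the rows of $\theta^*$ in the $\ell_p$ distance. Then
\[
\frac{F_\lambda(\theta^*;\tau)}{n^2}\le C\lambda\bigg[\Big(\frac{F^*_\lambda(\theta^*)}{n^2}\Big)^{1/2}+\frac1n\bigg].
\]
(b) Let $n=Um$, where $U\ge2$ is a power of two and $16\le m\le c(n/\log n)^{1/4}$. There is a $\theta^*$ for which the following hold with probability at least $1-2/n$.
\begin{enumerate}
\item For $\lambda=C_0\log n$, some ordering $\pi$ has $n^{-2}\cL_\lambda(\pi)\le Cm^{-4}$.
\item If $\tau$ is a shortest tour or an NN tour through the rows of $\theta^*$ in an $\ell_p$ distance, $1\le p\le\infty$, then
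\[
n^{-2}\|\hat\theta_\tau-\theta^*\|^2\ge m^{-2}/8\qquad\text{for every }\lambda\ge C_0\log n .
\]
\item If $m\le c(n/\log n)^{1/8}$, the same lower bound holds for the NN tour through the rows of $A$ in the $\ell_1$ distance.
\end{enumerate}
\end{theorem}

Thus the square root is the exact worst case for shortest tours, up to logarithms. The last item concerns the $\ell_1$-FL estimator of \citet{padillachen}, run without sample splitting. For $m\asymp(n/\log n)^{1/8}$ its MSE is at least $c\,n^{-1/4}$, while that of M-FL is $\tilde O(n^{-1/2})$.

One might hope that another distance, or a spectral or hierarchical rule, would do better. The next result covers all rules that do not use $\lambda$.

\begin{theorem}\label{thm:free}
For every $n\in\{16,16^2,16^3,\ldots\}$ there is a symmetric $Y\in\R^{n\times n}$ such that every ordering $\pi$ satisfies
\[
\max_{\lambda\in\{n^{-1/2},\,1\}}\frac{F_\lambda(Y;\pi)}{F^*_\lambda(Y)}\ge c\,n^{1/4}.
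\]
\end{theorem}

We have $F_{b\lambda}(bY;\pi)=b^2F_\lambda(Y;\pi)$ for $b>0$. Hence a rule that is unaffected by rescaling the matrix suffers the same loss at any fixed $\lambda$.

\section{Conclusion}

The ordering that suits the 2D fused lasso is not a short tour. It can nevertheless be approximated in polynomial time, within a logarithmic factor for a known matrix, and within a polylogarithmic factor and an additive $n^{-1/2}$ per entry from one sampled graph.

We do not know whether the logarithm in Theorem \ref{thm:approx} can be replaced by a constant. It would also be useful to have a pilot with moderate constants, and a version of Theorem \ref{thm:stat} for sparse networks.

\appendix
\section{Proofs}

\subsection{Important lemmas}

Besides Hoeffding's inequality we use three published results.
\begin{itemize}
\item \citet{mcdiarmid}: if a function of $k$ independent variables changes by at most $b$ when one variable changes, then it deviates from its mean by more than $\nu$ with probability at most $2\exp(-2\nu^2/(kb^2))$.
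\item \citet{talagrand}: a convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its median by $\nu$ with probability at most $4\exp(-c\nu^2)$.
\item \citet[Proposition 4]{hutter}: if $\nabla$ is the incidence matrix of the $n\times n$ grid, then the columns of its pseudoinverse $\nabla^\dagger$ have norm at most $C\sqrt{\log n}$.
\end{itemize}

\begin{lemma}\label{lem:decouple}
If $Y$ is symmetric, then $Q_\lambda(Y;\pi)\le F_\lambda(Y;\pi)\le10\,Q_\lambda(Y;\pi)$.
\end{lemma}

\begin{proof}
The first inequality is clear. For the second, let $P(y)$ minimize
\[
J_y(u)=\tfrac12\|y-u\|^2+\lambda\sum_i|u_{\pi(i)}-u_{\pi(i+1)}|
\]
over $u\in\R^n$. We recall why $P$ is an $\ell_1$ contraction, following \citet{crandall}. It preserves the sum of the coordinates. If $y\le y'$, $u=P(y)$ and $v=P(y')$, then submodularity of the penalty gives
\[
J_y(u\wedge v)+J_{y'}(u\vee v)\le J_y(u)+J_{y'}(v)+\ip{y-y'}{(u-v)_+}\le J_y(u)+J_{y'}(v).
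\]
By uniqueness of the minimizers, $u\le v$. For arbitrary $y,y'$ it follows that $(P(y)-P(y'))_+\le P(y\vee y')-P(y')$. The coordinates of the right side sum to $\|(y-y')_+\|_1$. Exchanging $y$ and $y'$ and adding proves the contraction.

Let $B'$ attain $Q_\lambda(Y;\pi)$, and put $\alpha_1=\frac12\|Y-B'\|^2$ and $\alpha_2=\lambda V_\pi(B')$. Let $B$ be obtained by applying $P$ to each column of $B'^\top$. The contraction gives $\lambda V_\pi(B^\top)\le\alpha_2$. Since $B$ attains $Q_\lambda(B'^\top;\pi)$ and $Y$ is symmetric,
\[
\tfrac12\|B'^\top-B\|^2+\lambda V_\pi(B)\le\tfrac12\|B'^\top-B'\|^2+\alpha_2\le4\alpha_1+\alpha_2 .
\]
Also $\frac12\|Y-B\|^2\le2\alpha_1+\|B'^\top-B\|^2$. Hence $F_\lambda(Y;\pi)\le10\alpha_1+3\alpha_2$.
\end{proof}

\begin{lemma}\label{lem:oracle}
There is an absolute constant $C_0\ge16$ such that, with probability at least $1-1/n$, for all $\pi$ and all $\lambda\ge C_0\log n$,
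\[
F_\lambda(\theta^*;\pi)\le\cL_\lambda(\pi)\le3F_\lambda(\theta^*;\pi)+Cn\log n .
\]
\end{lemma}

\begin{proof}
The first inequality follows by taking $B=\hat\theta_\pi$ in (\ref{eq:F}). For the second, write $A-\theta^*=E+E^\top-\mathrm{diag}(\theta^*)$, where $E$ is strictly upper triangular. Define the closed convex set
\[
\mathcal K_\pi=\big\{\Gamma:\ |\ip{\Gamma}{B}|\le\tfrac14C_0\log n\,\TV_\pi(B)\text{ for all }B\big\},
\]
which is invariant under transposition.

Let $\nabla$ be the incidence matrix of the grid defined by $\pi$. Then $E$ is the sum of $\nabla^\top(\nabla^\dagger)^\top E$ and of its projection onto the constant matrices. By Hoeffding's inequality and the bound on $\nabla^\dagger$, with probability at least $3/4$ all entries of $(\nabla^\dagger)^\top E$ are at most $C\log n$ in absolute value. For $C_0$ large, the first summand then lies in $\mathcal K_\pi$. The second has norm at most $C$ with probability at least $3/4$. So $\mathrm{dist}(E,\mathcal K_\pi)$ has a median that is at most $C$.

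Now apply Talagrand's inequality and a union bound over the $n!$ orderings. With probability at least $1-1/n$, for every $\pi$,
\[
A-\theta^*=\Gamma+\Gamma',\qquad \Gamma\in2\mathcal K_\pi,\qquad\|\Gamma'\|^2\le Cn\log n .
\]
Write $\hat\theta=\hat\theta_\pi$. By optimality, $\ip{A-\hat\theta}{B-\hat\theta}\le\lambda\TV_\pi(B)-\lambda\TV_\pi(\hat\theta)$ for every $B$. Therefore
\[
2\ip{\theta^*-\hat\theta}{B-\hat\theta}\le3\lambda\TV_\pi(B)-\lambda\TV_\pi(\hat\theta)+\|\Gamma'\|^2+\|B-\hat\theta\|^2 .
\]
The left side equals $\|\theta^*-\hat\theta\|^2+\|B-\hat\theta\|^2-\|\theta^*-B\|^2$. Rearrange and minimize over $B$.
\end{proof}

\begin{lemma}\label{lem:hamming}
Let $\sigma_i^2=\sum_k\theta^*_{ik}(1-\theta^*_{ik})$. With probability at least $1-1/n$, for all $i\ne i'$,
\[
\Big|\,\|A_i-A_{i'}\|^2-\|\theta^*_i-\theta^*_{i'}\|^2-\sigma_i^2-\sigma_{i'}^2\,\Big|\le C\sqrt{n\log n}.
\]
\end{lemma}

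\begin{proof}
The variables $(A_{ik}-A_{i'k})^2$, $k\notin\{i,i'\}$, are independent and lie in $[0,1]$. Each has mean $(\theta^*_{ik}-\theta^*_{i'k})^2+\mathrm{Var}(A_{ik})+\mathrm{Var}(A_{i'k})$. Apply Hoeffding's inequality and a union bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

Duplicating rows at most doubles $Q^*_\lambda$, since each duplicate can be placed next to its original and fitted by the same row. Removing the duplicates does not increase $Q_\lambda$. By Lemma \ref{lem:decouple}, it is therefore enough to prove
\begin{equation}\label{eq:goal}
\E\,Q_\lambda(Y;\tau)\le4J\,Q^*_\lambda(Y)
\end{equation}
for a matrix $Y$ with $2^J$ rows.

\emph{Each matching is cheap.} Let $(\pi^*,B^*)$ attain $Q^*_\lambda(Y)$ and put $e=Y-B^*$. In round $j$, pair the leaders consecutively in the order $\pi^*$, and take $s=B^*_i-B^*_{i'}$ in (\ref{eq:cost}). This matching costs at most
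\[
2^j\sum_{i\text{ leader}}\|e_i\|^2+\lambda V_{\pi^*}(B^*).
\]
Every row is a leader in round $j$ with probability $2^{-j}$. So the matching that the algorithm finds has expected cost at most $2Q^*_\lambda(Y)$.

\emph{The matchings yield a fit.} Consider a merge $v$, in round $j(v)$, of lists $P,P'$ with leaders $i,i'$. Write $Y_i-Y_{i'}=s_v+r_v$, where $s_v$ attains (\ref{eq:cost}). Let $\sigma_v=1$ if $i$ remains a leader, and $\sigma_v=-1$ otherwise. Define the column vector
\[
g_v=\tfrac12(\one_P-\one_{P'})-\tfrac12\sigma_v\one_{P\cup P'} .
\]
It equals $-\one_{P'}$ if $\sigma_v=1$, and $\one_P$ if $\sigma_v=-1$. Let $o$ be the final leader. Telescoping along the successive leaders of each row gives
\[
Y=\one\,Y_o+\sum_vg_v\,(s_v+r_v).
\]
Put $B=\one\,Y_o+\sum_vg_vs_v$. Up to sign, each $g_v$ is the indicator of an interval of $\tau$. Hence $V_\tau(B)\le2\sum_v\|s_v\|_1$.

The residual is $Y-B=\frac12(S_1-S_2)$, where
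\[
S_1=\sum_v(\one_P-\one_{P'})\,r_v,\qquad S_2=\sum_v\sigma_v\one_{P\cup P'}\,r_v .
\]
The vectors $\one_P-\one_{P'}$ are pairwise orthogonal, so $\|S_1\|^2=\sum_v2^{j(v)+1}\|r_v\|^2$. Each row of $S_2$ is a sum with one term $\sigma_vr_v$ per round. There $r_v$ is determined by the earlier rounds and $\sigma_v$ is a fresh fair sign. These terms are martingale differences, so $\E\|S_2\|^2=\E\|S_1\|^2$. Therefore
\[
\E\,Q_\lambda(Y;\tau)\le\E\sum_v\Big(2^{j(v)}\|r_v\|^2+2\lambda\|s_v\|_1\Big).
\]
The right side is twice the expected total cost of the $J$ matchings. This proves (\ref{eq:goal}). \qed

\subsection{Proof of Theorem \ref{thm:stat}}

Put $\rho=Q^*_1(\theta^*)$. The matrix $\Theta$ is a principal submatrix of $\theta^*$, so it is symmetric and $Q_1^*(\Theta)\le\rho$. Multiplying all rows of a matrix on the right by a doubly stochastic matrix increases neither its Frobenius norm nor $V_\pi$. Since $(W\Theta)^\top=\Theta W^\top$, every view satisfies
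\begin{equation}\label{eq:view}
\Phi\in[0,1]^{N\times N},\qquad Q^*_1(\Phi)\le\rho .
\end{equation}
For all $u,v\in[M]$ let $\Theta^{uv}_{xy}=\theta^*_{i(x,u),\,i(y,v)}$, and put
\[
\eta=\max_{u,v}\|\Theta^{uv}-\Theta\|,\qquad \zeta=\eta+n^{3/4}\log^{1/4}n .
\]

\begin{lemma}\label{lem:group}
On the event of Lemma \ref{lem:hamming}, $\eta^2\le CM(\rho+n^{3/2}\sqrt{\log n})$.
\end{lemma}

\begin{proof}
Let $(\pi^*,B)$ attain $\rho$ and put $e=\theta^*-B$. The entries of $B$ lie in $[0,1]$, since otherwise $\Pi(B)$ would be a better fit. Pairing the leaders of any round consecutively along $\pi^*$ gives
\[
\sum\|\theta^*_i-\theta^*_{i'}\|^2\le2V_{\pi^*}(B)+4\|e\|^2\le8\rho,
\]
where the sum is over the pairs. The sum of the terms $\sigma_i^2+\sigma_{i'}^2$ is the same for all perfect matchings of the leaders. So the matching found in Step 1 has
\[
\sum\|\theta^*_i-\theta^*_{i'}\|^2\le\omega:=8\rho+Cn^{3/2}\sqrt{\log n}.
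\]

Let $l(i)$ be the final leader of a grouped node $i$. The matrix with rows $\theta^*_i-\theta^*_{l(i)}$ is a sum over the rounds $j<\log_2M$ of matrices of norm at most $(2^j\omega)^{1/2}$. Its norm is thus at most $C\sqrt{M\omega}$. This bounds $\|\Theta^{uv}-\Theta^{1v}\|$. By symmetry of $\theta^*$, it also bounds $\|\Theta^{1v}-\Theta\|$.
\end{proof}

\begin{lemma}\label{lem:ops}
With probability at least $1-1/n$, the following hold for all the calls made by the pilot.
\begin{enumerate}
\item[(a)] If $W=\mathsf{Pair}(\Phi,h,s)$ and $p_{ii'}=\Phi_i-\Phi_{i'}-s_{ii'}$, then
\begin{equation}\label{eq:pairok}
\|p\|_W\le\min_{S\in\cW_h}\|p\|_S+C\zeta .
\end{equation}
\item[(b)] If $W\in\cW_h$, $W'\in\cW_{h'}$ and $h'\le h$, then
\[
\big\|\soft_{a_0/h'}\big(\mathsf{Average}(W,W')-W'(W\Theta)^\top\big)\big\|\le C\zeta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First fix an arbitrary labeling $i(\cdot,\cdot)$ that does not depend on $A$, and run Steps 2--4 with it. The copies are then independent, with independent entries. The arguments of each call are functions of earlier copies, on which we condition. Let $\nu=C'n^{3/2}\sqrt{\log n}$, with $C'$ a large constant.

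(a) Changing one entry of $A$ changes a copy of a view by at most $1$ in $\|\cdot\|_1$. So, when $W$ is a permutation matrix, it changes (\ref{eq:pair}) by at most $4$. Apply McDiarmid's inequality and a union bound over the $N!$ permutation matrices. Outside an event of probability $n^{-3n}$, the sum (\ref{eq:pair}) is within $\nu$ of its conditional mean for all of them. By Birkhoff's theorem, this extends to all doubly stochastic $W$.

The conditional mean is $\sum W_{ii'}\ip{p_{ii'}+d_{ii'}}{p_{ii'}+d'_{ii'}}$. Here $d_{ii'}$ is the difference of rows $i$ and $i'$ of $\E Y-\Phi$, a matrix of norm at most $\eta$, and $d'$ is defined likewise. Hence $\|d\|_W,\|d'\|_W\le2\eta$, and (\ref{eq:pair}) differs from $\|p\|_W^2$ by at most $4\eta\|p\|_W+4\eta^2+\nu$. Comparing the minimizer $W$ with any $S\in\cW_h$ gives
\[
(\|p\|_W-2\eta)^2\le(\|p\|_S+2\eta)^2+8\eta^2+2\nu,
\]
and (\ref{eq:pairok}) follows.

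(b) Let $\Gamma=W'(W(Y-\E Y))^\top$. Each entry of $\Gamma$ lies in $[-1,1]$. It is a weighted sum of independent centered Bernoulli variables, and the squares of the weights sum to at most $1/(hh')\le1/h'^2$. By Hoeffding's inequality, it exceeds $a_0/h'$ in absolute value with probability at most $2/n^2$. So $\|\soft_{a_0/h'}(\Gamma)\|^2$ has mean at most $2$.

This quantity changes by at most $2$ when one entry of $Y$ changes. It is therefore at most $2+\nu$ outside an event of probability $n^{-3n}$. The remaining term $W'(W(\E Y-\Theta))^\top$ has norm at most $\eta$, and $\soft$ is $1$-Lipschitz.

There are at most $n!$ labelings and at most $n^2$ calls. By a union bound, the conclusions hold for all labelings at once, each with its own $\eta$. In particular, they hold for the labeling chosen in Step 1.
\end{proof}

Call $Z'$ a \emph{$(\delta,\varepsilon,\beta)$-refinement of $Z$ for the target $\Phi$} if
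\[
\|\soft_\delta(Z'-\Phi)\|\le\varepsilon\|Z-\Phi\|+\beta .
\]
The next lemma is deterministic and is the main step. Large errors of the current estimate act on the matching like node weights, and so cancel, unless they are correlated across matched rows. In that case averaging reveals them, and the second term of $\varphi_h$ corrects them.

\begin{lemma}\label{lem:boost}
There are absolute constants $\kappa$ and $K$ with the following property. Let $\Phi$ satisfy (\ref{eq:view}), and let $a\ge1$ and $0<\varepsilon\le1/2$. Suppose that, in a run of $\mathsf{Boost}(\Phi,H,a,\varepsilon)$ on the input $Z$, every call of $\mathsf{Pair}$ satisfies (\ref{eq:pairok}), and every $Z'_h$ is an $(a/h,\ \varepsilon^2/(K\Lambda),\ \beta)$-refinement of $Z_h$ for $W\Phi$. Then the output is a
\[
\Big(2^\kappa a/H,\ \ \varepsilon,\ \ K\Lambda\varepsilon^{-1}\big(\beta+\zeta+\sqrt{a\rho}\big)\Big)\text{-refinement}
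\]
of $Z$ for $\Phi$.
\end{lemma}

\begin{proof}
We choose $\kappa\ge5$ first and $K$ afterwards. The constants $C$ below may depend on $\kappa$, but not on $K$. Put
\[
r=\|Z-\Phi\|+K\Lambda\varepsilon^{-2}\big(\beta+\zeta+\sqrt{a\rho}\big).
\]
Consider an iterate $X$ whose residual $R=\Phi-X$ satisfies $\|R\|\le2r$. In parts 1--3 we fix $h$, and with it $\delta$, $t$, $s$ and $W$. Split the residual by size:
\[
G=R\,\one\{|R|>t/2\},\qquad L=R-G,\qquad\ell=t\|G\|_1\le2\|G\|^2 .
\]

\emph{1. The matching.} The array $p_{ii'}=\Phi_i-\Phi_{i'}-s_{ii'}$ can be written as
\[
p_{ii'}=G_i-G_{i'}+q_{ii'},\qquad q_{ii'}=L_i-L_{i'}+\clip_t(X_i-X_{i'}).
\]
The entries of $q$ are at most $2t$ in absolute value. Expanding the square, every doubly stochastic $S$ satisfies
\begin{equation}\label{eq:expand}
\Big|\,\|p\|_S^2-2\|G\|^2+2\ip{G}{SG}-\|q\|_S^2\,\Big|\le8\ell .
\end{equation}

Let $(\pi^*,B)$ attain $Q^*_1(\Phi)$ and put $e=\Phi-B$. Cut $\pi^*$ into consecutive blocks with sizes in $[h,2h)$, and let $S\in\cW_h$ average within the blocks. This $S$ is an orthogonal projection, so $\ip{G}{SG}\ge0$.

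To bound $\|q\|_S$, fix $i,i'$ and a coordinate $k$. Put $\Delta=\Phi_{ik}-\Phi_{i'k}$ and $d=R_{ik}-R_{i'k}$. If $G_{ik}=G_{i'k}=0$, then $|d|\le t$, and the $k$-th entry of $q_{ii'}$ equals $\clip_t(\Delta-d)-\clip_t(-d)$. Its square is then at most
\[
\min(\Delta^2,4t^2)\le2(e_{ik}-e_{i'k})^2+4t|B_{ik}-B_{i'k}| .
\]
Otherwise its square is at most $4t^2\le8t(|G_{ik}|+|G_{i'k}|)$. Summing, and using $th=2^\kappa a$,
\[
\|q\|_S^2\le8\|e\|^2+8th\,V_{\pi^*}(B)+16\ell\le Ca\rho+16\ell .
\]
By (\ref{eq:expand}), $\|p\|_S^2\le2\|G\|^2+24\ell+Ca\rho\le Cr^2$. Hence (\ref{eq:pairok}) gives $\|p\|_W\le Cr$ and $\|p\|_W^2\le\|p\|_S^2+C\zeta r$. Now apply (\ref{eq:expand}) to $W$. The terms $2\|G\|^2$ cancel, leaving
\begin{equation}\label{eq:q}
\|q\|_W^2\le2\ip{G}{WG}+32\ell+C(a\rho+\zeta r).
\end{equation}

\emph{2. The subroutine.} Put $D=W\Phi-Z_h$. Then
\[
D=R-\bar p=L+WG-\bar q .
\]
By Jensen's inequality, $\|\bar p\|\le\|p\|_W$ and $\|\bar q\|\le\|q\|_W$. In particular $\|D\|\le Cr$. By hypothesis,
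\[
\hat D:=Z'_h-Z_h=D+w+f,
\]
where $|w|\le\delta$ entrywise and
\begin{equation}\label{eq:f}
\|f\|\le\frac{\varepsilon^2}{K\Lambda}\|D\|+\beta\le\frac{C\varepsilon^2r}{K\Lambda}.
\end{equation}
Entrywise $|\varphi_h|\le169\,|D+f|$, so $\|\varphi_h\|\le Cr$.

\emph{3. The update is correlated with the residual.} We treat the two terms of $\varphi_h$ in turn. The entries of $y=L-\bar q+w$ are at most $3t$ in absolute value. So the entries of $\soft_{3t}(WG+y)$ are dominated by those of $WG$ in absolute value, and differ from them by at most $6t$. Since $\hat D=WG+y+f$, $|L|\le t/2$ and $\|WG\|_1\le\|G\|_1$,
\begin{equation}\label{eq:big}
\ip{R}{\soft_{3t}(\hat D)}\ge\ip{G}{WG}-7\ell-2r\|f\| .
\end{equation}

Next let $\psi=\clip_t(\soft_\delta(\hat D))$. Write $\hat D=L+w+z$ with $z=WG-\bar q+f$, and put $z_t=\min(|z|,t)$. We claim that, entrywise,
\begin{equation}\label{eq:point}
L\psi\ge\tfrac12L^2\,\one\{|L|\ge8\delta\}-28z_t^2 .
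\end{equation}
If $|z|\le|L|/4$, then $\psi$ is zero or has the sign of $L$. If in addition $|L|\ge8\delta$, then $|\psi|\ge\min(\frac34|L|-2\delta,\,t)\ge|L|/2$. If instead $|z|>|L|/4$, then $|L|\le4z_t$ and $|\psi|\le\min(|L|+|z|,t)\le5z_t$. In that case $L\psi\ge-20z_t^2\ge\frac12L^2-28z_t^2$. This proves (\ref{eq:point}).

We have $\|z_t\|^2\le3(\ell+\|q\|_W^2+\|f\|^2)$ and $\ip{G}{\psi}\ge-\ell$. Summing (\ref{eq:point}) over the entries therefore gives
\[
\ip{R}{\psi}\ge\tfrac12I_h-85\ell-84\|q\|_W^2-84\|f\|^2,\qquad I_h=\big\|R\,\one\{8\delta\le|R|\le t/2\}\big\|^2 .
\]
Insert (\ref{eq:q}) and add $168$ times (\ref{eq:big}). The terms $\ip{G}{WG}$ cancel. Writing $\ell_h$ for $\ell$, we obtain
\[
\ip{R}{\varphi_h}\ge\tfrac12I_h-4000\,\ell_h-C\big(a\rho+\zeta r+r\|f\|+\|f\|^2\big).
\]
By (\ref{eq:f}) and the definition of $r$, the last term is at most $C\varepsilon^2r^2/(K\Lambda)$.

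\emph{4. Summing over scales.} Let
\[
\mathcal E=\big\|R\,\one\{|R|>2^{\kappa-1}a/H\}\big\|^2 .
\]
Only the entries counted in $\mathcal E$ contribute to some $\ell_h$. For each of them, the thresholds $t<2|R_{ik}|$ sum to at most $4|R_{ik}|$. Hence $\sum_h\ell_h\le4\mathcal E$.

Such an entry also contributes to $I_h$ for every power of two $h$ in the interval $[\,8a/|R_{ik}|,\ 2^{\kappa-1}a/|R_{ik}|\,]$. This interval lies in $[1,H]$, because $|R_{ik}|\le1\le a$, and it contains at least $\kappa-4$ powers of two. Hence $\sum_hI_h\ge(\kappa-4)\mathcal E$.

Fix $\kappa$ with $(\kappa-4)/2\ge16001$. There are at most $\Lambda$ scales, so for $K$ large the sum $\varphi=\sum_h\varphi_h$ satisfies
\[
\ip{R}{\varphi}\ge\mathcal E-\tfrac14\varepsilon^2r^2,\qquad\mu\|\varphi\|^2\le C\mu\Lambda^2r^2\le\tfrac12\varepsilon^2r^2 .
\]

\emph{5. The iteration.} Let $R^j$ and $\mathcal E_j$ correspond to $X^j$. The projection $\Pi$ does not increase the distance to $\Phi$. Thus $\|R^0\|\le r$, and whenever $\|R^j\|\le2r$,
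\[
\|R^{j+1}\|^2\le\|R^j\|^2-2\mu\mathcal E_j+\mu\varepsilon^2r^2 .
\]
Since $T\mu\varepsilon^2\le2$, induction gives $\|R^j\|^2\le3r^2$ for all $j\le T$. Summing over $j$,
\[
\frac1T\sum_{j<T}\mathcal E_j\le\frac{r^2}{2\mu T}+\frac{\varepsilon^2r^2}2\le\varepsilon^2r^2 .
\]
The function $X\mapsto\|\soft_{2^\kappa a/H}(X-\Phi)\|^2$ is convex, and its value at $X^j$ is at most $\mathcal E_j$. So its value at the output is at most $\varepsilon^2r^2$, as claimed.
\end{proof}

\begin{lemma}\label{lem:pilot}
With probability at least $1-2/n$, $\ \|\tilde\theta-\theta^*\|^2\le C\Lambda^{23}(\rho+n^{3/2})$.
\end{lemma}

\begin{proof}
The bound is trivial for bounded $n$. Otherwise, work on the events of Lemmas \ref{lem:hamming} and \ref{lem:ops}, and put $\gamma=\zeta+\sqrt{a_0\rho}$.

By Lemma \ref{lem:ops}(b), $\mathsf{Average}$ returns an $(a_0/h',0,C\zeta)$-refinement of any input. By Lemma \ref{lem:boost}, the inner booster for $W\in\cW_h$ then returns a $(2^\kappa a_0/h,\ 1/(4K\Lambda),\ C\Lambda^2\gamma)$-refinement for $W\Theta$. This is what Lemma \ref{lem:boost} requires of the subroutine of the outer booster. So the outer booster returns a $(4^\kappa a_0/H,\ 1/2,\ C\Lambda^3\gamma)$-refinement for $\Theta$.

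Since $H>N/2$, an $N\times N$ matrix with entries bounded by $4^\kappa a_0/H$ has norm at most $Ca_0\le C\gamma$. Each application of the outer booster therefore satisfies
\[
\|Z'-\Theta\|\le\tfrac12\|Z-\Theta\|+C\Lambda^3\gamma .
\]
After $\Lambda$ applications, $\|\hat\Theta-\Theta\|\le C\Lambda^3\gamma$. Symmetrizing does not increase the error, so by Lemma \ref{lem:group},
\[
\|\tilde\theta-\theta^*\|^2\le M^2\big(\|\hat\Theta-\Theta\|+\eta\big)^2+2Mn\le CM^3\Lambda^{13/2}(\rho+n^{3/2}).
\]
Finally, $M^3\le C\Lambda^{33/2}$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:stat}.}
Apply Theorem \ref{thm:approx} and Markov's inequality conditionally on $A$. The best of $\lceil\log_2n\rceil$ draws satisfies $F_\lambda(\tilde\theta;\hat\tau)\le160\Lambda F^*_\lambda(\tilde\theta)$ with probability at least $1-1/n$. For all $Y,Y'$ and $\pi$ we have $F_\lambda(Y;\pi)\le2F_\lambda(Y';\pi)+\|Y-Y'\|^2$. Using this twice,
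\[
F_\lambda(\theta^*;\hat\tau)\le C\Lambda\big(F^*_\lambda(\theta^*)+\|\tilde\theta-\theta^*\|^2\big).
\]
Now apply Lemma \ref{lem:pilot}, noting that $\rho\le F_\lambda^*(\theta^*)$ because $\lambda\ge1$. Lemma \ref{lem:oracle} holds for all orderings at once, so it applies to $\hat\tau$. It also gives $F^*_\lambda(\theta^*)\le\min_\pi\cL_\lambda(\pi)$. \qed

\paragraph{Proof of Corollary \ref{cor:rates}.}
It suffices to bound $F^*_\lambda(\theta^*)$.

(a) Apply Hoeffding's inequality conditionally on $\xi_i,\xi_{i'}$. With high probability, for all pairs,
\[
\|\theta^*_i-\theta^*_{i'}\|_1\le n\int_0^1|f_0(\xi_i,t)-f_0(\xi_{i'},t)|\,dt+C\sqrt{n\log n}.
\]
Take $B=\theta^*$ in (\ref{eq:F}).

(b) Order the nodes by $\xi_i$. Divide the pieces into $O(k)$ intervals of length at most $1/k$. Let $B$ be obtained from $\theta^*$ by rounding each $\xi_i$ to a fixed point of its interval. Then $\|\theta^*-B\|^2=O(n^2k^{-2\alpha})$ and $\TV_\pi(B)=O(nk^{1-\alpha})$. Take $k=\lceil n^{1/(1+\alpha)}\rceil$.

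(c) By \citet{chazelle}, any $n$ points of $\R^d$ have an ordering $\pi$ in which every Euclidean ball separates $O(n^{1-1/d}\log n)$ consecutive pairs. Each level set $\{i:\theta^*_{ik}>y\}$ is cut out by a ball or by the complement of a ball. Integrating over $y\in[0,1]$ and summing over $k$ gives $V_\pi(\theta^*)=O(n^{2-1/d}\log n)$. Take $B=\theta^*$. \qed

\subsection{Proof of Theorem \ref{thm:tour}}

Write $|y|_p=n^{-1/p}\|y\|_p$ for $y\in\R^n$. This is nondecreasing in $p$.

\paragraph{Part (a).}
Let $(\pi^*,B)$ attain $Q^*_1(\theta^*)$, so that the entries of $B$ lie in $[0,1]$, and put $e=\theta^*-B$. By the Cauchy--Schwarz inequality, the closed tour $\pi^*$ through the rows of $\theta^*$ has $|\cdot|_2$-length at most
\[
1+\sqrt{V_{\pi^*}(B)}+2\|e\|\le1+C\sqrt{F^*_\lambda(\theta^*)} .
\]
This bounds the $|\cdot|_p$-length of $\tau$, and hence its $|\cdot|_1$-length, which is at least $V_\tau(\theta^*)/n$. Finally, $F_\lambda(\theta^*;\tau)\le2\lambda V_\tau(\theta^*)$.

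\paragraph{Part (b).}
Index the nodes by $(x,v)\in[U]\times\mathbb Z_m$, and call a set of nodes with a common $x$ a \emph{fiber}. Let $\mathsf H$ be the $U\times U$ Sylvester--Hadamard matrix. It is symmetric, has entries $\pm1$, and any two of its rows differ in half of their entries. Define
\[
\theta^*_{(x,v),(x',v')}=\frac12+\frac{8}{m^2}\mathsf H_{xx'}+Z_{(x,v),(x',v')},\qquad Z_{(x,v),(x',v')}=\frac1m\cos\frac{2\pi(v-v')}m .
\]
We work on the events of Lemmas \ref{lem:oracle} and \ref{lem:hamming}.

\emph{A good ordering.} Sort the nodes by $v$ and take $B=\frac12+Z$. This gives $F^*_\lambda(\theta^*)\le32n^2/m^4+C\lambda n/m$. Item 1 follows from Lemma \ref{lem:oracle}, since $m^4\log n\le n$.

\emph{Tours visit the fibers one at a time.} Two rows of one fiber whose values of $v$ are at cyclic distance $d$ are at $|\cdot|_p$-distance
\[
s_d=\frac2m\,b_d\sin\frac{\pi d}m,
\]
where $b_d$ is the normalized $\ell_p$ norm of $(\sin(\pi(d-2v')/m))_{v'\in\mathbb Z_m}$. We have $\frac12\le b_d\le1$. Also $b_d$ depends only on the parity of $d$, so $|b_d-b_1|\le\pi/m$. For $2\le d\le m/2$ and $m\ge16$, it follows that
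\[
s_d/s_1\ge2\cos(\pi/m)(1-2\pi/m)>1 .
\]
Each row of $Z$ averages to zero over each fiber. By Jensen's inequality, rows in different fibers are therefore at distance at least $s_*=2^{1-1/p}\cdot8/m^2$, with equality when they have the same $v$. Note that $s_1\le2\pi/m^2<s_*$.

Every closed tour has at least $U$ edges between fibers. Its length is thus at least $(n-U)s_1+Us_*$, and strictly more if it has more than $U$ such edges. The bound is attained by going around the fibers in alternating directions. So a shortest tour has exactly $U$ edges between fibers.

An NN tour that enters a new fiber has an unvisited neighbor at distance $s_1$ until it has gone around that fiber, and all other unvisited rows are farther. So it, too, completes each fiber before leaving it.

For item 3, the quantity $\sigma_i^2$ of Lemma \ref{lem:hamming} is the same for all $i$. For $p=2$, every squared distance other than $s_1^2$ exceeds $s_1^2$ by at least $m^{-4}$. When $m\le c(n/\log n)^{1/8}$, the gap $nm^{-4}$ is more than twice the error in Lemma \ref{lem:hamming}. So the same argument applies to the distances $\|A_i-A_{i'}\|_1=\|A_i-A_{i'}\|^2$.

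\emph{Such orderings lose $Z$.} In all these cases each fiber is an interval of $\tau$, except that one may be split between the two ends. Each column of $Z$ sums to zero over each fiber and has entries bounded by $1/m$. Its partial sums along $\tau$ are therefore bounded by $2$. Summation by parts gives $\ip{Z}{B}\le2\TV_\tau(B)$ for all $B$.

Taking $B\equiv\frac12$ in (\ref{eq:F}) gives $F_\lambda(\theta^*;\tau)\le n^2/(2m^2)$. By Lemma \ref{lem:oracle}, $\lambda\TV_\tau(\hat\theta_\tau)\le2n^2/m^2$. Since $\lambda\ge16$, we get $\ip{Z}{\hat\theta_\tau}\le n^2/(4m^2)$. On the other hand, $\ip{Z}{\theta^*}=\|Z\|^2=n^2/(2m^2)$. Hence
\[
\|\hat\theta_\tau-\theta^*\|^2\ge\frac{\ip{Z}{\theta^*-\hat\theta_\tau}^2}{\|Z\|^2}\ge\frac{n^2}{8m^2}.
\]
This proves items 2 and 3. \qed

\subsection{Proof of Theorem \ref{thm:free}}

Write $n=k^4$ and $\delta=k^{-2}=n^{-1/2}$. Index the nodes by $(x,v)\in[k^3]\times[k]$. With $\mathsf H$ the $k\times k$ Sylvester--Hadamard matrix, let
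\[
Y_{(x,v),(x',v')}=\one\{x=x'\}+\delta\,\mathsf H_{vv'} .
\]
Sorting by $v$ and taking $B=Y$ gives $F^*_\delta(Y)\le2\delta(2kn+2\delta nk)\le8k^3$. Sorting by $x$ and taking $B=\one\{x=x'\}$ gives $F_1^*(Y)\le\frac12\delta^2n^2+4k^4\le5k^4$.

Now fix any $\pi$. For any $B$, the residual $e=Y-B$ satisfies $\frac12\|e\|^2\ge\frac18\sum_i\|e_{\pi(i)}-e_{\pi(i+1)}\|^2$. For real $\Delta$ and $s$, we have $\frac18(\Delta-s)^2+\lambda|s|\ge\min(\Delta^2/32,\lambda|\Delta|/2)$. Hence
\[
F_\lambda(Y;\pi)\ge\sum_{i<n}\sum_{j=1}^n\min\Big(\frac{\Delta_{ij}^2}{32},\frac{\lambda|\Delta_{ij}|}2\Big),\qquad\Delta_{ij}=Y_{\pi(i),j}-Y_{\pi(i+1),j}.
\]
Each of the $n-1$ steps of $\pi$ changes $v$ or $x$. So one of the following two cases occurs.
\begin{itemize}
\item At least half of the steps change $v$. Each of them has $|\Delta_{ij}|\ge\min(2\delta,1-2\delta)=2\delta$ in at least $n/2$ columns. Then $F_\delta(Y;\pi)\ge cn^2\delta^2=ck^4$.
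\item At least half of the steps change $x$. Each of them has $|\Delta_{ij}|\ge1-2\delta\ge\frac12$ in $2k$ columns. Then $F_1(Y;\pi)\ge cnk=ck^5$.
\end{itemize}
In either case the ratio to the optimum is at least $ck=cn^{1/4}$. \qed

\end{document}
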